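\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand*{\R}{\mathbb R}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\cD}{\mathcal D}
\newcommand*{\cE}{\mathcal E}
\newcommand*{\cF}{\mathcal F}
\newcommand*{\cJ}{\mathcal J}
\newcommand*{\cL}{\mathcal L}
\newcommand*{\cW}{\mathcal W}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{remark}[theo]{Remark}

\title{Price manipulation in an order book model with rough stochastic liquidity and general impact decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
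We study an order book model whose depth is a stochastic process and in which price impact decays to zero according to a completely monotone kernel.
For power impact functions, including the linear and the square-root law, and under a uniform moment bound on the impact coefficient, we characterize absence of price manipulation on all horizons by a supermartingale condition.
If the kernel behaves like $t^{-a}$ near zero, $0<a<1$, absence of price manipulation forces the paths of the depth to lie locally in the Sobolev space of order $(1-a)/2$.
A converse holds when the predictable fluctuations of the depth are small and regular.
As a consequence, a lognormal depth with Hurst index $H$ can be freed of manipulation by freezing it at a positive stopping time if and only if $a+2H>1$.
For pure power-law decay we also compute the largest scheduled jump of the depth that creates no manipulation.
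\end{abstract}

\section*{Introduction}

The depth of a limit order book changes from one moment to the next, and the trace that an order leaves in the price fades only slowly. Empirical work describes this decay by a power law \cite{BGPW}. It also finds that traded volume, a common proxy for depth, is much rougher than Brownian motion \cite{MORS}. Before a model with these features can be used for trade execution, one has to know whether it rewards an investor who starts and ends without a position. Such a round trip with negative expected costs is called a price manipulation \cite{HS}.

Ackermann, Kruse and Urusov \cite{AKU} solve the execution problem in discrete time for linear impact with a random coefficient $\gamma$, the inverse of the depth. In their model the price deviation is multiplied by a resilience factor $\beta_{n+1}$ between two trades. Their solution rests on the structural assumption
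\begin{equation}\label{eq:AKU}
E_n\bigl[\beta_{n+1}^2/\eta_{n+1}\bigr]<1,\qquad \eta_{n+1}=\gamma_{n+1}/\gamma_n,
\end{equation}
which excludes price manipulation and which, as they point out, is in general not necessary. It says that the depth must not be expected to grow faster than the resilience permits. For power-law decay the condition has no evident meaning, since resilience is then infinitely fast at short lags and arbitrarily slow at long lags. We determine what takes its place.

We work in continuous time. An investor who trades at rate $v$ shifts the price at time $t$ by
\[
h\Bigl(\int_0^t G(t-s)\,\gamma_sv_s\,ds\Bigr).
\]
As in \cite{AKU}, trading in both directions is allowed, and each trade is weighted with the liquidity at the time it is made. The setting differs from that of \cite{AKU} and its continuous-time counterparts \cite{AKU2,AKU3} in the following respects.
\begin{enumerate}[(a)]
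\item The decay kernel $G$ is any locally integrable completely monotone function that vanishes at infinity. It may be unbounded at zero.
\item The impact function $h$ may be nonlinear. The main case is that of power impact, $h(x)=\sgn(x)|x|^{p-1}$ with $p>1$.
\item The process $\gamma$ is only assumed to be adapted and right-continuous, with moment bounds on compact time intervals. It need not be a semimartingale.
\end{enumerate}

Theorem~\ref{thm:main} gives an exact criterion for power impact. Expected costs on a given horizon are nonnegative for all strategies if and only if there is a positive process $\phi$ for which an explicit process $M^\phi$ is a supermartingale. If $\sup_tE[\gamma_t^p]<\infty$, the existence of such a $\phi$ for every horizon is equivalent to absence of price manipulation. For exponential decay $\phi$ drops out, and for $p=2$ one recovers the non-strict form of \eqref{eq:AKU}.

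We then find that the decay of impact limits the roughness of liquidity. Let $G(t)\sim ct^{-a}$ as $t\downarrow0$, with $0<a<1$. Suppose that with positive probability the depth fails to have $(1-a)/2$ derivatives in $L^2$ on an interval $[0,S]$. Then there is a price manipulation on every horizon longer than $S$ (Theorem~\ref{thm:rough}). This needs only mild regularity of $h$, and the manipulation is an explicit feedback rule that uses no forecast of the depth. In the opposite direction, Theorem~\ref{thm:suff} gives, for power impact, a sufficient condition in the spirit of \eqref{eq:AKU}. The two results meet at the inequality
\begin{equation}\label{eq:threshold}
a+2H>1 .
\end{equation}
For power impact and lognormal depth with Hurst index $H$, manipulation is possible on every horizon when \eqref{eq:threshold} fails. When it holds, manipulation disappears once the depth is frozen at a suitable positive stopping time (Corollary~\ref{cor:threshold}). The threshold does not depend on the concavity of the impact.

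The exact criterion also produces sharp constants. Under exponential decay every upward jump of the depth at a known time can be exploited. Under the decay $t^{-1/2}$ the depth may double if impact is linear, and it may grow by the factor $9\sqrt2/8\approx1.59$ if impact follows the square-root law. Any larger jump creates manipulation (Proposition~\ref{prop:jump}).

Section~\ref{sec:model} sets up the model and Section~\ref{sec:char} states the exact criterion. Section~\ref{sec:rough} constructs round trips under rough liquidity. Section~\ref{sec:suff} contains the sufficient condition and the threshold \eqref{eq:threshold}, and Section~\ref{sec:jump} treats scheduled jumps. Theorem~\ref{thm:main} is proved in Appendix~\ref{a:main}. Appendix~\ref{a:kernel} proves the facts on kernels that are used throughout.

\subsection*{Extended literature discussion}

Work on manipulation under transient impact falls largely into two groups. The first keeps the exponential decay of \cite{OW} and lets liquidity vary. Deterministic depth is studied in \cite{AA,FSU1}, and stochastic depth in \cite{AKU,AKU2,AKU3,FSU2,MWW}. Hey et al.\ \cite{HMMW} combine stochastic liquidity with the concave impact of \cite{AFS} and discuss extensions to several decay time scales. We borrow from this group the device of using the impact state as the control.

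The second group allows general kernels. For linear impact and constant depth the relevant property is positive definiteness \cite{ASS,GSS}. For time-dependent kernels, \cite{AN} takes this property as an assumption, and \cite{ABDNT} treats nonlinear impact under a monotonicity condition. Gatheral \cite{Gat} showed that absence of manipulation ties the decay exponent to the concavity of impact, and \eqref{eq:threshold} is a relation of the same kind between decay and liquidity. The closest work is that of Lee \cite{Lee}. He proves that, for constant depth, costs are nonnegative for all monotone $h$ exactly when $G$ is completely positive. He treats time-dependent coefficients for deterministic first-order memory. He also uses the slow closing of positions that we use in Theorem~\ref{thm:main}(ii), and his manipulation of models that are nonlinear in the trading rate combines, like ours, fast oscillations with ordinary trades. Yinjun-Wang and Udell \cite{YU} note in a two-period example that power-law decay with time-varying liquidity can give an indefinite cost. They avoid this by replacing $\gamma_s$ with $\sqrt{\gamma_s\gamma_t}$, a modification to which our restrictions do not apply. We know of no earlier exact criterion for general kernels with random depth, and of no earlier bound on the roughness of the depth in terms of the decay exponent.

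Several of our tools come from analysis. The complementary kernel and the identity \eqref{eq:chain} are standard for Volterra equations \cite{CN,Zac}. Theorem~\ref{thm:main} is modelled on the Schur test and on the Agmon--Allegretto--Piepenbrink principle, by which a form is nonnegative if and only if it has a positive supersolution; see \cite{FS} for nonlinear ground state representations. That boundedness of a form can force Sobolev regularity of a coefficient is familiar from \cite{MV}. The second differences in Section~\ref{sec:suff} adapt Marchaud's formula \cite{SKM}.

\section{An order book model with stochastic depth and general impact decay}\label{sec:model}

\paragraph{Mathematical formulation}
Let $(\Omega,\cF,(\cF_t)_{t\ge0},P)$ satisfy the usual conditions. We write $E_t=E[\,\cdot\,|\cF_t]$ and $L^{\infty-}=\bigcap_{r<\infty}L^r(P)$. The symbol $*$ denotes convolution on $[0,\infty)$. The following assumptions are in force throughout.
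\begin{itemize}
\item The \emph{impact coefficient} $\gamma$ is strictly positive, adapted and right-continuous. We call $q=1/\gamma$ the \emph{depth}. For every $T$ we have $\bar\gamma_T:=\sup_{t\le T}\max\{\gamma_t,q_t\}\in L^{\infty-}$.
\item The \emph{decay kernel} $G\colon(0,\infty)\to(0,\infty)$ is completely monotone and integrable near zero, and $G(\infty)=0$.
\item The \emph{impact function} $h\colon\R\to\R$ is continuous and of polynomial growth, and $h(0)=0$.
\end{itemize}
We speak of \emph{power impact} if $h(x)=\sgn(x)|x|^{p-1}$ for some $p>1$.

Let $\cA_T$ be the set of progressively measurable processes $v$ on $[0,T]$ for which $|v|$ is dominated by an element of $L^{\infty-}$. The \emph{impact state} and the \emph{expected costs} of $v\in\cA_T$ are
\[
J=G*(\gamma v),\qquad C_T(v)=E\Bigl[\int_0^Th(J_t)\,v_t\,dt\Bigr].
\]
The expectation is finite by the assumptions above. A \emph{round trip} is a $v\in\cA_T$ with $\int_0^Tv_t\,dt=0$ a.s. It is a \emph{price manipulation on $[0,T]$} if $C_T(v)<0$. We say that \emph{costs are nonnegative on $[0,T]$} if $C_T(v)\ge0$ for all $v\in\cA_T$.

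\paragraph{Financial interpretation}
The investor buys $v_t\,dt$ shares at time $t$ and pays $h(J_t)$ per share on top of an unaffected price. If that price is a square integrable martingale, it contributes nothing to the expected costs of a round trip, so we leave it out. The case $p=2$ is a block-shaped book of height $q_t$, and $p=3/2$ is the square-root law. For power impact we have $C_T(\lambda v)=\lambda^pC_T(v)$ for $\lambda>0$. If $v$ is a manipulation, the strategies $\lambda v-x/T$ therefore close a position $x$ at costs that tend to $-\infty$ as $\lambda\to\infty$.

\begin{remark}[Stochastic resilience]
One may replace $G(t-s)$ by $G(\int_s^t\rho_r\,dr)$, where $\rho$ is progressively measurable, bounded and bounded away from zero. Passing to the clock $\int_0^t\rho_r\,dr$ and to the rate $v/\rho$ preserves costs and round trips, and it maps bounded horizons to bounded horizons. Whether a manipulation exists on some horizon is thus decided by our model with the time-changed depth.
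\end{remark}

\paragraph{The complementary kernel}
The Laplace transform $\hat G$ is a Stieltjes function, so $1/\hat G$ is a complete Bernstein function \cite[Theorem~7.3]{SSV}. That is,
\begin{equation}\label{eq:LK}
\frac1{\hat G(w)}=k+bw+\int_0^\infty(1-e^{-wr})\,\nu(r)\,dr,\qquad w>0,
\end{equation}
where $b=1/G(0+)$, $k=1/\int_0^\infty G$, and $\nu$ is completely monotone with $\int_0^\infty(1\wedge r)\nu(r)\,dr<\infty$. In particular, $\nu$ is either zero or strictly positive. Put $\bar\nu(t)=\int_t^\infty\nu$ and $L=k+\bar\nu$. Then \eqref{eq:LK} reads $bG+L*G=1$. For a Lipschitz function $J$ with $J_0=0$ we define
\[
\cL J_t=bJ'_t+(L*J')_t=bJ_t'+L(t)J_t+\int_0^t(J_t-J_s)\,\nu(t-s)\,ds .
\]
The \emph{energy} of a function $f$ on an interval $I$ is
\[
\cE_I(f)=\iint_{s,t\in I,\ s<t}(f_t-f_s)^2\,\nu(t-s)\,ds\,dt\in[0,\infty].
\]
Several results concern kernels with
\begin{equation}\label{eq:power}
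G(t)\sim c\,t^{-a}\quad\text{as }t\downarrow0,\qquad\text{for some }c>0\text{ and }a\in(0,1).
\end{equation}
Finally, let $\cJ_T$ be the set of adapted processes $J$ on $[0,T]$ with $J_0=0$ that are Lipschitz with a deterministic constant.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}[(i)]
\item If $J$ is Lipschitz with $J_0=0$, then $G*\cL J=J$. If $y$ is bounded and measurable and $z=G*y$, then $\int_0^ty_s\,ds=bz_t+(L*z)_t$.
\item Let $\varphi$ be continuous and nondecreasing with $\varphi(0)=0$. Put $\Psi(x)=\int_0^x\varphi$ and $B(y,x)=\Psi(y)-\Psi(x)-\varphi(x)(y-x)\ge0$. For $J$ as in (i) and a.e.\ $t$,
\begin{equation}\label{eq:chain}
\varphi(J_t)\,\cL J_t=\cL(\Psi(J))_t+L(t)B(0,J_t)+\int_0^tB(J_s,J_t)\,\nu(t-s)\,ds .
\end{equation}
For $y,z$ as in (i) we have $\int_0^t\varphi(z_s)y_s\,ds\ge0$ and $\int_0^tz_sy_s\,ds\ge\frac12\cE_{[0,t]}(z)$.
\item Costs are nonnegative on $[0,T]$ if and only if
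\[
Q_T(J):=E\Bigl[\int_0^Tq_t\,h(J_t)\,\cL J_t\,dt\Bigr]\ge0\qquad\text{for all }J\in\cJ_T .
\]
\item There are nonnegative functions $r_n$ with $\int_0^\infty r_n\le1$ and $r_n+nG*r_n=nG$. They satisfy $r_n*f\to f$ in $L^2(0,T)$ as $n\to\infty$ for every $f\in L^2(0,T)$.
\item Under \eqref{eq:power} we have $b=0$, and $\nu(r)\asymp r^{a-2}$ and $\bar\nu(r)\asymp r^{a-1}$ on $(0,1]$.
\end{enumerate}
\end{lemma}

By (v), under \eqref{eq:power} a bounded function has finite energy on a bounded interval $I$ exactly when it belongs to the Sobolev space $W^{(1-a)/2,2}(I)$.

\section{Characterization of absence of price manipulation}\label{sec:char}

In this section impact is of power type. Put $\kappa(\lambda)=(p-1)\lambda+\lambda^{1-p}-p$ for $\lambda>0$. This function is nonnegative and vanishes only at $\lambda=1$.

A \emph{gauge} on $[0,T]$ is a strictly positive, jointly measurable process $\phi$ such that $\lambda_{s,t}:=\phi_s/\phi_t$ is $\cF_t$-measurable for a.e.\ $s<t$ and
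\[
E\Bigl[\int_0^T\!\!\int_0^tq_t\,\kappa(\lambda_{s,t})\,\nu(t-s)\,ds\,dt\Bigr]<\infty .
\]
With a gauge we associate the processes
\begin{align*}
Z_u&=\int_u^T\!\!\int_0^uq_t\,\lambda_{s,t}^{1-p}\,\nu(t-s)\,ds\,dt,\\
A_u&=\int_0^uq_t\Bigl(pL(t)-\int_0^t\kappa(\lambda_{s,t})\,\nu(t-s)\,ds\Bigr)dt,\\
M^\phi_u&=b\,q_u+E_u[Z_u]-A_u .
\end{align*}
Since $\lambda^{1-p}\le p+\kappa(\lambda)$ and $\int_0^T\bar\nu<\infty$, the processes $Z$ and $A$ are continuous and have integrable suprema. The process $A$ is adapted and has integrable variation.

\begin{theo}\label{thm:main}
Assume power impact.
\begin{enumerate}[(i)]
\item Costs are nonnegative on $[0,T]$ if and only if there is a gauge $\phi$ on $[0,T]$ such that $M^\phi$ is a supermartingale on $[0,T)$.
\item Assume in addition that $\sup_{t\ge0}E[\gamma_t^p]<\infty$. Then there is no price manipulation on any horizon if and only if such a gauge exists for every $T$.
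\end{enumerate}
\end{theo}

The proof is given in Appendix~\ref{a:main}. It shows that $\phi$ can be read as a critical shape of the impact state: the lower bound on costs that $\phi$ certifies is exact when $|J|$ is proportional to $\phi$.

\begin{ex}[Exponential decay]\label{ex:exp}
For $G(t)=e^{-\rho t}$ we have $b=1$, $k=\rho$ and $\nu=0$. Hence $M^\phi_u=q_u-p\rho\int_0^uq_t\,dt$ for every $\phi$. By integration by parts, this is a supermartingale if and only if $e^{-p\rho u}q_u$ is one. With $\beta=e^{-\rho(t-s)}$ and $\eta=\gamma_t/\gamma_s$, the criterion becomes $E_s[\beta^p/\eta]\le1$ for all $s<t$. For $p=2$ this is the non-strict form of \eqref{eq:AKU}.
\end{ex}

\begin{remark}[The gauge as a supersolution]\label{rem:super}
Let $b=k=0$, and let $q$ and $\phi$ be deterministic and integrable. For functions on $\R$ write
\[
\cL_\pm f(u)=\int_0^\infty\bigl(f(u)-f(u\mp r)\bigr)\,\nu(r)\,dr .
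\]
Extend $\phi$ by zero outside $[0,T]$. On every open subinterval of $(0,T)$ on which $q$ and $\phi$ are locally Lipschitz,
\begin{equation}\label{eq:drift}
-\frac{d}{du}M^\phi_u=(p-1)\,q_u\,\frac{\cL_+\phi(u)}{\phi_u}+\frac{\cL_-(q\phi^{p-1})(u)}{\phi_u^{p-1}} .
\end{equation}
To see this, replace $\nu$ by $\nu1_{(\eps,\infty)}$, differentiate, and let $\eps\to0$; the right-hand sides converge locally uniformly. For $p=2$ the criterion thus asks for a positive solution of the linear inequality $q\,\cL_+\phi+\cL_-(q\phi)\ge0$.
\end{remark}

\section{Round trips under rough liquidity}\label{sec:rough}

The next result holds for general impact functions, on a fixed horizon, and without the moment bound of Theorem~\ref{thm:main}(ii).

\begin{theo}\label{thm:rough}
Assume that $G(0+)=\infty$ and that $h$ is Lipschitz near some $x_0>0$ with $h(x_0)>0$. Let $0<S<T$. If $\cE_{[0,S]}(q)=\infty$ with positive probability, then there is a price manipulation on $[0,T]$ with a bounded trading rate.

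In particular, under \eqref{eq:power}, absence of price manipulation on $[0,T]$ implies that $q\in W^{(1-a)/2,2}(0,S)$ a.s.\ for every $S<T$.
\end{theo}

\paragraph{Discussion}
The investor first lifts the impact state to $x_0$. Because $G(0+)=\infty$, it takes few shares to do so and to keep it there for a short time. She then sells whenever the book is deeper than its recent average and buys whenever it is thinner. Her sales move the price less per share than her purchases do, so she builds up a short position while the price stays high. The size of this position is bounded below by a multiple of the energy of the averaged depth. If the energy of $q$ is infinite, she reaches a fixed short position in an arbitrarily short time. She then covers it slowly.

\begin{remark}[Frictions]\label{rem:frictions}
Since its rate is bounded, the round trip stays profitable if a sufficiently small quadratic trading cost is added. It also stays profitable if $G$ is replaced by the bounded kernel $G(\cdot+\eps)$ with $\eps$ small. For power impact, a large multiple of it beats any given constant bid-ask spread.
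\end{remark}

\subsection{Proof of Theorem~\ref{thm:rough}}

Here $b=0$. Choose $K$ such that $\Omega_0=\{\cE_{[0,S]}(q)=\infty,\ \bar\gamma_T\le K\}$ has positive probability, and fix $S'\in(S,T)$. Fix $\theta>0$ so small that $x_0-\theta K>0$ and that $h$ has a Lipschitz constant $\Lambda$ on $[x_0-\theta K,x_0]$ with $4\theta K\Lambda\le h(x_0)$. Put
\[
g(z)=h(x_0-\theta z)-\tfrac12h(x_0),\qquad z\in[0,K].
\]
Then $g\ge h(x_0)/4$ and $|zg'(z)|\le h(x_0)/4$ a.e., so $z\mapsto zg(z)$ is nondecreasing on $[0,K]$.

Let $\delta\in(0,1)$, and choose $\tau\in(0,(S'-S)/2]$ with $\int_0^\tau L\le\delta^2$. Below, $c$ denotes constants that depend neither on $\delta$ and $\tau$ nor on the parameters $m,\eps,n$ chosen next.

\emph{Step 1: locating a rough stretch.}
The process $t\mapsto\cE_{[0,t]}(q)$ is adapted, nondecreasing and left-continuous. Hence
\[
\sigma=\inf\{t:\cE_{[0,t]}(q)>m\}\wedge S
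\]
is a stopping time with $\cE_{[0,\sigma]}(q)\le m$. On $\Omega_0$ it increases to $\zeta=\inf\{t:\cE_{[0,t]}(q)=\infty\}\le S$ as $m\to\infty$. Moreover,
\[
\cE_{[0,\sigma+\tau]}(q)\le m+\cE_{[\sigma,\sigma+\tau]}(q)+\bar\gamma_T^2\int_0^T\bar\nu .
\]
So $\cE_{[\sigma,\sigma+\tau]}(q)=\infty$ on $\Omega_0\cap\{\sigma+\tau>\zeta\}$. On that event, $\cE_{[\sigma+\eps,\sigma+\tau]}(q)\to\infty$ as $\eps\downarrow0$ by monotone convergence.

For $\eps\in(0,\tau)$ and $n\ge1$ put
\[
f=q\,1_{[\sigma+\eps,T]},\qquad z=r_n*f,\qquad y=n(f-z).
\]
These processes are progressively measurable, and $z=G*y$ by Lemma~\ref{lem:kernel}(iv). As $n\to\infty$, $z\to f$ in $L^2(0,T)$ path by path. By Fatou's lemma the energy is lower semicontinuous under this convergence. Choosing first $m$, then $\eps$ and then $n$, we can therefore arrange that
\[
\Omega_1=\Omega_0\cap\{\cE_{[\sigma+\eps,\sigma+\tau]}(z)>2\delta/\theta\}
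\]
has probability at least $P(\Omega_0)/2$.

\emph{Step 2: the strategy.}
Both $y$ and $z$ vanish before $\sigma+\eps$, and $q=z+y/n$ afterwards. By Lemma~\ref{lem:kernel}(ii),
\begin{equation}\label{eq:N}
N_t:=\int_0^tq_sy_s\,ds=\int_0^tz_sy_s\,ds+\frac1n\int_0^ty_s^2\,ds\ge\frac12\,\cE_{[0,t]}(z).
\end{equation}
Define the stopping time
\[
\sigma'=\inf\{t\ge\sigma:\ q_t>K\text{ or }\theta N_t\ge\delta\}\wedge(\sigma+\tau).
\]
Then $0\le\theta N_{\sigma'}\le\delta$, and \eqref{eq:N} gives $\theta N_{\sigma'}=\delta$ on $\Omega_1$.

Let $J^0_t=x_0\min\{(t-\sigma)^+/\eps,1\}$. Then $\cL J^0\ge0$ and
\begin{equation}\label{eq:setup}
\int_0^{\sigma+\tau}\cL J^0_t\,dt=(L*J^0)_{\sigma+\tau}\le x_0\delta^2 .
\end{equation}
We set
\[
v=q\,(\cL J^0-\theta y)\ \text{ on }[\sigma,\sigma'),\qquad v=-\frac{X}{T-S'}\ \text{ on }[S',T],\qquad X:=\int_\sigma^{\sigma'}v_t\,dt,
\]
and $v=0$ elsewhere. On $[\sigma,\sigma')$ we have $q\le K$ and $0\le z\le K$. Thus $v$ is a bounded round trip, and $|X|\le\delta+Kx_0\delta^2\le c\delta$. Up to time $\sigma'$ its impact state is $J=J^0-\theta z$, which takes values in $[0,x_0]$.

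\emph{Step 3: costs up to $\sigma'$.}
Wherever $y\ne0$ we have $J=x_0-\theta z$. By \eqref{eq:setup},
\[
\int_\sigma^{\sigma'}h(J_t)v_t\,dt\le c\delta^2-\frac{h(x_0)}2\,\theta N_{\sigma'}-\theta\int_0^{\sigma'}g(z_t)\,q_ty_t\,dt .
\]
The last integral equals $\int_0^{\sigma'}zg(z)\,y\,dt+\frac1n\int_0^{\sigma'}g(z)\,y^2\,dt$. It is nonnegative by Lemma~\ref{lem:kernel}(ii), applied to a nondecreasing extension of $zg(z)$. The expected costs of this phase are therefore at most $c\delta^2-\frac14h(x_0)P(\Omega_0)\,\delta$.

\emph{Step 4: closing the position.}
For $s\le\sigma'$, Lemma~\ref{lem:kernel}(i) gives $U_s:=\int_0^s\gamma_rv_r\,dr=(L*J)_s\in[0,x_0\delta^2]$. For $t\ge S'$ the function $s\mapsto G(t-s)$ is increasing, and integration by parts yields
\[
\Bigl|\int_\sigma^{\sigma'}G(t-s)\,dU_s\Bigr|\le x_0\delta^2\,G(t-\sigma')\le x_0\delta^2\,G\bigl(\tfrac12(S'-S)\bigr).
\]
The closing trades add at most $\bar\gamma_T|X|(T-S')^{-1}\int_0^TG$ to $|J_t|$. So $|J|\le c\delta\bar\gamma_T$ on $[S',T]$, and altogether
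\[
C_T(v)\le c\delta^2-\tfrac14h(x_0)P(\Omega_0)\,\delta+c\delta\,E\Bigl[\sup_{|x|\le c\delta\bar\gamma_T}|h(x)|\Bigr].
\]
The last expectation tends to zero as $\delta\to0$ by dominated convergence. Hence $C_T(v)<0$ for small $\delta$. The second claim of the theorem follows from Lemma~\ref{lem:kernel}(v). \qed

\section{A structural assumption and the critical roughness}\label{sec:suff}

We now give a condition that can be checked without finding a gauge. Like \eqref{eq:AKU}, it involves only the conditional expectations of $\gamma_s/\gamma_t$. We write $L(\infty)=k$.

\begin{theo}\label{thm:suff}
Assume power impact and \eqref{eq:power}. There is $\eps>0$, depending only on $G$ and $p$, with the following property. Let $T_0\in[1,\infty]$ be such that $\gamma_t=\gamma_{t\wedge T_0}$ for all $t$. Let $\omega\colon(0,\infty)\to[0,1]$ be a deterministic nondecreasing function with
\begin{equation}\label{eq:struct}
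\bigl|E_s[\gamma_s/\gamma_t]-1\bigr|\le\omega(t-s)\quad\text{a.s.\ for all }s<t
\end{equation}
and
\begin{equation}\label{eq:dini}
\omega(\infty)+\int_0^1\omega(r)^2\,r^{a-2}\,dr\le\eps\,L(T_0).
\end{equation}
Then costs are nonnegative on every horizon. In particular, there is no price manipulation.
\end{theo}

A finite $T_0$ covers trading on $[0,T_0]$, since later values of $\gamma$ are then irrelevant. If $G$ is integrable, then $k>0$, and the choice $T_0=\infty$ allows a depth that fluctuates forever.

The integral in \eqref{eq:dini} has the same form as the energy in Theorem~\ref{thm:rough}. This gives the exact threshold.

\begin{corollary}\label{cor:threshold}
Assume power impact and \eqref{eq:power}. Let $\gamma=e^Y$, where $Y$ is a continuous adapted centered Gaussian process with $E[(Y_t-Y_s)^2]\asymp|t-s|^{2H}$ on $[0,1]^2$ for some $H\in(0,1)$. For a stopping time $\tau$ let $\gamma^\tau=\gamma_{\cdot\wedge\tau}$.
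\begin{enumerate}[(i)]
\item If $a+2H\le1$, then for every stopping time $\tau$ with $P(\tau>0)>0$, including $\tau=\infty$, the model with coefficient $\gamma^\tau$ admits a price manipulation on every horizon $T>0$.
\item If $a+2H>1$, then there is an a.s.\ positive stopping time $\tau$ such that the model with coefficient $\gamma^\tau$ admits no price manipulation on any horizon.
\end{enumerate}
\end{corollary}

\paragraph{Discussion}
The corollary covers fractional Brownian motion and fractional Ornstein--Uhlenbeck processes. The stopping in (ii) keeps the fluctuations small, and Section~\ref{sec:jump} shows that their size matters too. In (i) neither stopping nor a small volatility of liquidity helps.

For $a=1/2$ the critical index is $H=1/4$. The estimates for traded volume in \cite{MORS} range from $0.15$ to $0.35$. In the model of that paper, volume has Hurst index $H_0-1/2$ and the impact exponent is $2-2H_0$. Suppose that the depth is as rough as the volume, and read the impact exponent as $1-a$, as is natural for linear impact. Then \eqref{eq:threshold} becomes $H_0>3/4$, and the estimate $H_0\approx3/4$ of \cite{MORS} lies on the boundary. This comparison depends on the two identifications just made and is not part of our results.

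\subsection{Proofs of Theorem~\ref{thm:suff} and Corollary~\ref{cor:threshold}}

We use Young's inequality in the form
\begin{equation}\label{eq:young}
p\,h(x)\,y\le(p-1)\lambda|x|^p+\lambda^{1-p}|y|^p,\qquad x,y\in\R,\ \lambda>0 .
\end{equation}
For $x,y>0$, equality holds at $\lambda=y/x$.

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Define $\tilde\nu(r)=\frac12\sum_{j\ge0}4^{-j}\nu(2^{-j}r)$. Then
\[
\nu(r)=2\tilde\nu(r)-\tfrac12\tilde\nu(r/2),\qquad \int_t^\infty\tilde\nu=\frac12\sum_{j\ge0}2^{-j}\bar\nu(2^{-j}t).
\]
By Lemma~\ref{lem:kernel}(v) and $a>0$, there is a constant $K$ with
\begin{equation}\label{eq:tildenu}
\tilde\nu(t)\le K\nu(t)\quad\text{and}\quad\int_t^\infty\tilde\nu\le K\bar\nu(t)\qquad\text{for }t\in(0,1].
\end{equation}
Since $L(T_0)\le L(1)$, we can take $\eps$ so small that $K\omega(\infty)\le\frac12\min\{1,p-1\}$.

Fix $T$ and $J\in\cJ_T$, and put $S=T\wedge T_0$. Let $W=|J|^p$, extended by zero to negative times, and $\Delta_rW_t=W_t-W_{t-r}$. Identity \eqref{eq:chain} with $\varphi=ph$ gives
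\begin{equation}\label{eq:split}
pQ_T(J)=E\Bigl[\int_0^Tq_t\Bigl(\cL W_t+(p-1)L(t)W_t+\int_0^tB(J_{t-r},J_t)\,\nu(r)\,dr\Bigr)dt\Bigr],
\end{equation}
where $B(y,x)=|y|^p+(p-1)|x|^p-p\,h(x)y$. Only the first term can be negative.

Since $\Delta_rW_t-\Delta_rW_{t-r}=2\Delta_rW_t-\Delta_{2r}W_t$, we have
\[
\cL W_t-kW_t=\int_0^\infty\Delta_rW_t\,\nu(r)\,dr=\int_0^\infty(\Delta_rW_t-\Delta_rW_{t-r})\,\tilde\nu(r)\,dr .
\]
The integral of this function over $[0,T]$ is $(\bar\nu*W)_T\ge0$. So $\int_0^Tq\,\cL W\,dt$ does not increase if we drop $kW$ and replace $q_t$ by $q_{t\wedge T}-q_T$, which vanishes for $t\ge S$. Shifting $t$ by $r$ in the term with $\Delta_rW_{t-r}$, we obtain
\[
\int_0^Tq_t\,\cL W_t\,dt\ge\int_0^S\!\!\int_0^\infty\bigl(q_t-q_{(t+r)\wedge T}\bigr)\,\Delta_rW_t\,\tilde\nu(r)\,dr\,dt .
\]
All these integrals converge absolutely, because $W$ is Lipschitz and $\int_0^\infty(1\wedge r)\tilde\nu(r)\,dr<\infty$. As $\Delta_rW_t$ is $\cF_t$-measurable, \eqref{eq:struct} yields
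\begin{equation}\label{eq:err}
E\Bigl[\int_0^Tq_t\,\cL W_t\,dt\Bigr]\ge-E\Bigl[\int_0^Sq_t\int_0^\infty\omega(r)\,|\Delta_rW_t|\,\tilde\nu(r)\,dr\,dt\Bigr].
\end{equation}

We first treat the range $r\le t\wedge1$. For $|\mu|\le1/2$, inequality \eqref{eq:young} with $\lambda^{1-p}=1-\mu$ gives
\[
B(y,x)+\mu\,(|x|^p-|y|^p)\ge-\kappa\bigl((1-\mu)^{-1/(p-1)}\bigr)|x|^p\ge-c_p\,\mu^2|x|^p .
\]
We apply this with $\mu=\pm K\omega(r)$ and use \eqref{eq:tildenu}. This range of \eqref{eq:err}, together with the last term of \eqref{eq:split}, then contributes at least
\[
-c_pK^2\int_0^1\omega(r)^2\nu(r)\,dr\;E\Bigl[\int_0^Sq_tW_t\,dt\Bigr].
\]

For $r>t\wedge1$ we use $|\Delta_rW_t|\le W_t+W_{t-r}$. By \eqref{eq:tildenu}, the weight of $q_tW_t$ is at most $K\omega(\infty)(L(t)+\bar\nu(1))$. The term $W_{t-r}$ vanishes unless $1<r<t$, and $E[q_tW_{t-r}]\le2E[q_{t-r}W_{t-r}]$ by \eqref{eq:struct}. Its contribution is thus at least $-2K\omega(\infty)\bar\nu(1)\,E[\int_0^Sq_tW_t\,dt]$.

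Collecting the terms and using \eqref{eq:dini}, we find a constant $c$, depending only on $G$ and $p$, with
\[
pQ_T(J)\ge E\Bigl[\int_0^Sq_tW_t\Bigl(\frac{p-1}2\,L(t)-c\,\eps L(T_0)\Bigr)dt\Bigr].
\]
Since $L(t)\ge L(T_0)$ for $t\le S$, this is nonnegative once $\eps\le(p-1)/(2c)$. Lemma~\ref{lem:kernel}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
We use the zero-one law and Fernique's theorem \cite{Fer}: a measurable $[0,\infty]$-valued seminorm of a centered Gaussian process is either a.s.\ infinite or has Gaussian tails. Applied to the supremum norm, this gives $\bar\gamma_T\in L^{\infty-}$.

(i) Choose $S\in(0,T\wedge1)$ with $P(\tau>S)>0$. By Lemma~\ref{lem:kernel}(v),
\[
E[\cE_{[0,S]}(Y)]\ge c\int_0^S(S-r)\,r^{2H+a-2}\,dr=\infty .
\]
Hence the seminorm $\cE_{[0,S]}(Y)^{1/2}$ is a.s.\ infinite. Since $|q_t-q_s|\ge|Y_t-Y_s|/\bar\gamma_S$ on $[0,S]$, the stopped depth has infinite energy on $\{\tau>S\}$. Theorem~\ref{thm:rough} applies.

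(ii) Fix $H'$ with $(1-a)/2<H'<H$, and let $[Y]_t$ be the $H'$-H\"older seminorm of $Y$ on $[0,t]$. By Kolmogorov's criterion, $Y$ is H\"older continuous on $[0,1]$ with some exponent larger than $H'$. So $[Y]_t\to0$ a.s.\ as $t\downarrow0$. For $\delta\in(0,1/2)$ the stopping time $\tau=\inf\{t:[Y]_t>\delta\}\wedge1$ is therefore a.s.\ positive, and $[Y]_\tau\le\delta$ by left-continuity. Thus $\gamma^\tau$ satisfies \eqref{eq:struct} with $\omega(r)=2\delta(r\wedge1)^{H'}$. As $2H'+a>1$, condition \eqref{eq:dini} holds with $T_0=1$ for small $\delta$.
\end{proof}

\section{A scheduled jump in the depth}\label{sec:jump}

We finally solve one case of Theorem~\ref{thm:main} in closed form. It describes, for instance, the opening of a second trading venue at a known time. Let $p'=p/(p-1)$.

\begin{propo}\label{prop:jump}
Assume power impact and $G(t)=t^{-a}$ with $a\in(0,1)$. Let the depth equal a constant $q_-$ before a deterministic time $t_0>0$ and a constant $q_+$ from $t_0$ on. There is no price manipulation on any horizon if and only if
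\begin{equation}\label{eq:jump}
\frac{q_+}{q_-}\le\frac{p\sin(\pi a/p)\,\bigl(p'\sin(\pi a/p')\bigr)^{p-1}}{(\sin\pi a)^p}.
\end{equation}
\end{propo}

For $p=2$ the bound is $1/\cos^2(\pi a/2)$. In that case the question amounts to computing the angle between past and future, in the sense of \cite{HSz}, for a power-law covariance. For $a=1/2$ the bound equals $2$ if $p=2$, and $9\sqrt2/8$ if $p=3/2$.

\begin{proof}
By homogeneity we may take $G(t)=t^{-a}/\Gamma(1-a)$. Then $b=k=0$ and $\nu(r)=(1-a)r^{a-2}/\Gamma(a)$. We use the coordinate $x=t-t_0$ and extend $q$ by $q_-$ to the negative half-line. Put $\alpha=a/p$ and $\alpha'=a/p'$, so that $\alpha+\alpha'=a$. Let $m=\Gamma(1-\alpha)\Gamma(1-\alpha')/\pi$.

The Beta integral and the reflection formula give, for the operator $\cL_+$ of Remark~\ref{rem:super},
\begin{align*}
\cL_+\bigl(|x|^{-\alpha}1_{\{x<0\}}\bigr)&=m|x|^{a-1-\alpha}\bigl(\sin(\pi\alpha)\,1_{\{x<0\}}-\sin(\pi a)\,1_{\{x>0\}}\bigr),\\
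\cL_+\bigl(|x|^{-\alpha}1_{\{x>0\}}\bigr)&=m|x|^{a-1-\alpha}\sin(\pi\alpha')\,1_{\{x>0\}} .
\end{align*}
The same formulas hold with $\alpha$ and $\alpha'$ interchanged, and those for $\cL_-$ follow by reflection. Define
\[
\phi(x)=|x|^{-\alpha}\bigl(\ell\,1_{\{x<0\}}+1_{\{x>0\}}\bigr),\qquad \ell=\frac{p'\sin(\pi\alpha')}{\sin(\pi a)},
\]
with $\phi(0)=1$, and let $d=p\,q_-\sin(\pi\alpha)-q_+\ell^{1-p}\sin(\pi a)$. Condition \eqref{eq:jump} says that $d\ge0$. Since $(p-1)\alpha=\alpha'$, the formulas above yield, for $x\ne0$,
\begin{align}
(p-1)\,q\,\frac{\cL_+\phi}{\phi}+\frac{\cL_-(q\phi^{p-1})}{\phi^{p-1}}&=m\,d\,|x|^{a-1}1_{\{x<0\}},\label{eq:j1}\\
\bigl(q\phi^{p-1}\cL_+\phi\bigr)(x)+\bigl(q\phi^{p-1}\cL_+\phi\bigr)(-x)&=\frac{m\,\ell^p\,d}{p\,|x|}.\label{eq:j2}
\end{align}

Let $d\ge0$. The function $\kappa(\phi(x)/\phi(x'))\,\nu(x'-x)$ is homogeneous of degree $a-2>-2$. It tends to zero at the diagonal and has singularities of orders $\alpha,\alpha'<1$ at the axes. So it is locally integrable on $\{x<x'\}$, and $\phi$ is a gauge on every horizon. Setting $\phi$ to zero outside the horizon can only increase the left-hand side of \eqref{eq:j1} inside it. By \eqref{eq:drift}, the continuous function $M^\phi$ is nonincreasing. Theorem~\ref{thm:main} now excludes manipulation.

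Let $d<0$. Take a positive Lipschitz function $f$ that equals $\phi$ for $|x|\ge1$. Then $\cL_+f-\cL_+\phi$ vanishes for $x<-1$ and is $O(x^{a-2})$ as $x\to\infty$. The function $f_\eps(x)=\eps^{-\alpha}f(x/\eps)$ equals $\phi$ for $|x|\ge\eps$. By scaling and \eqref{eq:j2},
\[
\int_{-t_0}^{t_0}q\,f_\eps^{p-1}\,\cL_+f_\eps\,dx=\frac{m\,\ell^p\,d}{p}\,\log\frac1\eps+O(1)\qquad\text{as }\eps\to0 .
\]
Put $J_t=\min\{2t/t_0,1\}\,f_\eps(t-t_0)$ on $[0,2t_0]$. For $\eps<t_0/2$, the cutoff changes $f_\eps$ by a bounded Lipschitz function that does not depend on $\eps$ and vanishes for $t\ge t_0/2$. Also, $\int_{-t_0}^{t_0}f_\eps^{p-1}\,dx$ stays bounded. So $Q_{2t_0}(J)$ differs from the last display by $O(1)$ and is negative for small $\eps$. By Theorem~\ref{thm:main} there is a price manipulation.
\end{proof}

Table~\ref{tab} collects the cases discussed.

\begin{table}[!htb]
\centering
\caption{Existence of price manipulation under power impact.}\label{tab}
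\small
\begin{tabular}{|l|p{4.2cm}|l|l|}
\hline
Decay & Depth & Manipulation? & Reason\\ \hline
completely monotone & constant & no & \cite{Lee}\\ \hline
exponential & one scheduled upward jump & yes & Example~\ref{ex:exp}\\ \hline
$t^{-a}$ & one scheduled jump & iff \eqref{eq:jump} fails & Proposition~\ref{prop:jump}\\ \hline
as in \eqref{eq:power} & lognormal, $a+2H\le1$ & yes & Corollary~\ref{cor:threshold}(i)\\ \hline
as in \eqref{eq:power} & lognormal, $a+2H>1$, suitably stopped & no & Corollary~\ref{cor:threshold}(ii)\\ \hline
\end{tabular}
\end{table}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{a:main}

Let $\cW$ be the convex cone of bounded nonnegative adapted processes on $[0,T]$ that are Lipschitz with a deterministic constant. Let $\cW_+$ consist of those that are bounded away from zero. For $W\in\cW$ and a gauge $\phi$ put
\[
R_{s,t}=pW_t-(p-1)\lambda_{s,t}W_t-\lambda_{s,t}^{1-p}W_s=\lambda_{s,t}^{1-p}(W_t-W_s)-\kappa(\lambda_{s,t})W_t
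\]
and
\[
F(W,\phi)=E\Bigl[bq_0W_0+\int_0^Tq_t\Bigl(bW'_t+pL(t)W_t+\int_0^tR_{s,t}\,\nu(t-s)\,ds\Bigr)dt\Bigr].
\]
This is finite and linear in $W$. Write $\tilde M=bq+Z-A$. This process is right-continuous with an integrable supremum, and $M^\phi_u=E_u[\tilde M_u]$. We insert $W_t-W_s=\int_s^tW'_u\,du$ in the second expression for $R$. Fubini's theorem and integration by parts then give
\begin{equation}\label{eq:F}
F(W,\phi)=E\Bigl[\tilde M_0W_0+\int_0^T\tilde M_uW'_u\,du+A_TW_T\Bigr].
\end{equation}

\emph{Step 1: $M^\phi$ is a supermartingale on $[0,T)$ if and only if $F(W,\phi)\ge0$ for all $W\in\cW$.}
Let $u_1<u_2<T$ and $\Omega'\in\cF_{u_1}$. Take $W=1_{\Omega'}\chi$, where $\chi$ is the trapezoid that rises from $0$ to $1$ on $[u_1,u_1+\eps]$ and falls back to $0$ on $[u_2,u_2+\eps]$. As $\eps\to0$, \eqref{eq:F} tends to $E[1_{\Omega'}(M^\phi_{u_1}-M^\phi_{u_2})]$. This proves the ``if'' part.

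Conversely, let $M^\phi$ be a supermartingale, $W\in\cW$ and $S<T$. For every partition $(u_i)$ of $[0,S]$ we have $E[\sum_iW_{u_i}(\tilde M_{u_i}-\tilde M_{u_{i+1}})]\ge0$. Summing by parts and letting the mesh tend to zero, we get
\[
E\Bigl[\tilde M_0W_0+\int_0^S\tilde M_uW'_u\,du\Bigr]\ge E[\tilde M_SW_S]\ge-E[A_SW_S].
\]
Letting $S\uparrow T$ gives $F(W,\phi)\ge0$.

\emph{Step 2: a gauge as in (i) makes costs nonnegative.}
Let $J\in\cJ_T$ and $W=|J|^p\in\cW$. By \eqref{eq:young}, $p\,h(J_t)(J_t-J_s)\ge R_{s,t}$. Hence $pQ_T(J)\ge F(W,\phi)\ge0$, and Lemma~\ref{lem:kernel}(iii) applies.

In Steps 3 and 4 we assume that costs are nonnegative on $[0,T]$.

\emph{Step 3: for every $W\in\cW_+$ there is a gauge with $F(W,\phi)\ge0$.}
The process $\phi=W^{1/p}$ is adapted, Lipschitz and bounded away from zero, so it is a gauge. It gives $R_{s,t}=p\phi_t^{p-1}(\phi_t-\phi_s)$, and thus
\[
F(W,\phi)=E\Bigl[bq_0W_0+\int_0^Tq_t\Bigl(bW'_t+p\phi_t^{p-1}\bigl(\phi_0L(t)+(L*\phi')_t\bigr)\Bigr)dt\Bigr].
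\]
Let $J^\eps_t=\min\{t/\eps,1\}\phi_t$, which defines an element of $\cJ_T$. As $\eps\to0$ we have $L*(J^\eps)'\to\phi_0L+L*\phi'$ in $L^1(0,T)$, with uniformly bounded norms. By right-continuity of $q$, we also have $\int_0^Tq\,d(J^\eps)^p\to q_0W_0+\int_0^Tq\,dW$. Dominated convergence gives $F(W,\phi)=\lim_{\eps\to0}pQ_T(J^\eps)\ge0$.

\emph{Step 4: one gauge serves all $W$.}
If $\nu=0$, then $F$ does not depend on $\phi$, and Step~3 gives $F(W,1)\ge0$ on $\cW_+$. So let $\nu>0$, and consider the measure $\mu=q_t\,\nu(t-s)\,dP\,ds\,dt$ on $\Omega\times\{0<s<t<T\}$. Let $\cD$ be the set of the fields $g_{s,t}=\log(\phi_s/\phi_t)$, where $\phi$ runs through the gauges. We write $F(W,g)$ for $F(W,\phi)$.

The function $x\mapsto\kappa(e^x)$ is convex and at least $cx^2$ for some $c>0$. So $\cD$ is a convex subset of $L^2(\mu)$. The first expression for $R$ shows that $F(W,\cdot)$ is concave. For $W\in\cW_+$ and $\eps>0$ put
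\[
\cD(W,\eps)=\{g\in\cD:\ F(W,g)\ge-\eps,\ F(1,g)\ge-\eps\}.
\]
This set is convex. It is bounded in $L^2(\mu)$, because $F(1,g)$ equals a constant minus $\int\kappa(e^g)\,d\mu$.

We check that it is closed. Let $g^n\in\cD(W,\eps)$ converge to $g$ in $L^2(\mu)$ and, along a subsequence, almost everywhere. Let $\phi^n$ be corresponding gauges. By Fubini's theorem there is $s_0$ such that $\phi^n_t/\phi^n_{s_0}$ converges a.e.\ to a finite positive limit $\phi_t$. Then $g_{s,t}=\log(\phi_s/\phi_t)$ a.e., and $g_{s,t}$ is $\cF_t$-measurable for a.e.\ $s<t$. By Fatou's lemma, $\phi$ is a gauge and $F(1,g)\ge-\eps$. Moreover, for every gauge, \eqref{eq:young} gives
\[
R_{s,t}\le pW_t^{1-1/p}\bigl(W_t^{1/p}-W_s^{1/p}\bigr)\le c\,(t-s),
\]
and this bound is $\mu$-integrable. Fatou's lemma therefore also gives $F(W,g)\ge-\eps$. Hence each $\cD(W,\eps)$ is weakly compact.

Next we show that finitely many of these sets have a common point. Let $W^1,\dots,W^m\in\cW_+$ with $W^1=1$, and let $\eps>0$. The set
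\[
\{y\in\R^m:\ \text{there is }g\in\cD\text{ with }y_i\le F(W^i,g)\text{ for all }i\}
\]
is convex, and it contains every point below any of its points. Suppose that it does not contain $(-\eps,\dots,-\eps)$. Separation then yields weights $\alpha_i\ge0$ with sum one such that $F(\sum_i\alpha_iW^i,g)\le-\eps$ for all $g\in\cD$. This contradicts Step~3.

By weak compactness, some $g$ lies in all the sets $\cD(W,\eps)$. So in both cases there is a gauge $\phi$ with $F(W,\phi)\ge0$ on $\cW_+$. For $W\in\cW$ we apply this to $W+\eps$ and let $\eps\to0$. Step~1 now completes the proof of (i).

\emph{Step 5: proof of (ii).}
In view of (i), it suffices to extend any $v\in\cA_T$ with $C_T(v)<0$ to a price manipulation. Let $X=\int_0^Tv_t\,dt$, and let $U\in L^{\infty-}$ dominate $|\gamma v|$ on $[0,T]$. Set $v=-X/n$ on $(T,T+n]$. For $r\in(0,n]$,
\[
|J_{T+r}|\le U\int_r^{r+T}G+|X|\,V_r,\qquad V_r=\frac1n\int_0^rG(r-s)\,\gamma_{T+s}\,ds .
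\]
By Minkowski's inequality, $\|V_r\|_p\le\sup_t\|\gamma_t\|_p\,\frac1n\int_0^nG$. By H\"older's inequality, the additional expected costs are therefore at most a constant multiple of
\[
\frac1n\int_0^n\Bigl(\int_r^{r+T}G\Bigr)^{p-1}dr+\Bigl(\frac1n\int_0^nG\Bigr)^{p-1}.
\]
Since $G(\infty)=0$, this tends to zero as $n\to\infty$. For large $n$ we obtain a round trip with negative expected costs. \qed

\section{Proof of Lemma~\ref{lem:kernel}}\label{a:kernel}

(i) Both claims follow by convolving $bG+L*G=1$ with $J'$ and with $y$, respectively.

(ii) Identity \eqref{eq:chain} follows from $\varphi(x)(x-y)=\Psi(x)-\Psi(y)+B(y,x)$, used with $y=J_s$ and with $y=0$. Since $\int_0^t\cL(\Psi(J))\,ds=b\Psi(J_t)+(L*\Psi(J))_t\ge0$, both inequalities hold when $z$ is Lipschitz. In general, extend $y$ and $z$ by zero to negative times and put $y^m_t=m\int_{t-1/m}^ty_s\,ds$. Then $z^m_t:=(G*y^m)_t=m\int_{t-1/m}^tz_s\,ds$ is Lipschitz, and $y^m=\cL z^m$ a.e.\ by (i). As $m\to\infty$ we have $y^m\to y$ a.e.\ and $z^m\to z$ pointwise, with uniform bounds. Dominated convergence and Fatou's lemma give the claims.

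(iii) For $J\in\cJ_T$, the strategy $v=q\,\cL J$ lies in $\cA_T$ and satisfies $C_T(v)=Q_T(J)$. Conversely, let $v\in\cA_T$. Truncate $\gamma v$ at a deterministic level and then average it as in (ii). The resulting impact states lie in $\cJ_T$. Their costs converge to $C_T(v)$ by dominated convergence when first the averaging and then the truncation is removed.

(iv) Since $1/\hat G$ is a Bernstein function, $n/(n+1/\hat G)$ is completely monotone and at most one. It is therefore the Laplace transform of a sub-probability measure $r_n$. This measure satisfies the stated equation, which shows that it has a density. The transforms tend to one as $n\to\infty$, so $r_n$ tends weakly to the unit mass at zero. The $L^2$ convergence follows.

(v) Here $G(0+)=\infty$, so $b=0$. Moreover, $\hat G(w)\sim c\,\Gamma(1-a)w^{a-1}$ as $w\to\infty$, so $\hat L(w)=1/(w\hat G(w))$ is asymptotic to a multiple of $w^{-a}$. We apply Karamata's Tauberian theorem and then twice the monotone density theorem \cite[Section~1.7]{BGT}. This gives $L(r)\sim c'r^{a-1}$ and $\nu(r)\sim c'(1-a)r^{a-2}$ as $r\downarrow0$, for some $c'>0$. The claim follows because $\nu$ and $\bar\nu$ are continuous and positive. \qed

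\begin{thebibliography}{99}

\bibitem{ABDNT} E.~Abi Jaber, A.~Bondi, N.~De Carvalho, E.~Neuman, and S.~Tuschmann. Fredholm approach to nonlinear propagator models. Preprint, arXiv:2503.04323, 2025.

\bibitem{AN} E.~Abi Jaber and E.~Neuman. Optimal liquidation with signals: the general propagator case. Preprint, arXiv:2211.00447, 2022.

\bibitem{AKU2} J.~Ackermann, T.~Kruse, and M.~Urusov. C\`adl\`ag semimartingale strategies for optimal trade execution in stochastic order book models. \emph{Finance Stoch.}, 25(4):757--810, 2021.

\bibitem{AKU} J.~Ackermann, T.~Kruse, and M.~Urusov. Optimal trade execution in an order book model with stochastic liquidity parameters. \emph{SIAM J. Financial Math.}, 12(2):788--822, 2021. arXiv:2006.05843.

\bibitem{AKU3} J.~Ackermann, T.~Kruse, and M.~Urusov. Reducing Obizhaeva--Wang-type trade execution problems to LQ stochastic control problems. \emph{Finance Stoch.}, 28(3):813--863, 2024.

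\bibitem{AA} A.~Alfonsi and J.~I. Acevedo. Optimal execution and price manipulations in time-varying limit order books. \emph{Appl. Math. Finance}, 21(3):201--237, 2014.

\bibitem{AFS} A.~Alfonsi, A.~Fruth, and A.~Schied. Optimal execution strategies in limit order books with general shape functions. \emph{Quant. Finance}, 10(2):143--157, 2010.

\bibitem{ASS} A.~Alfonsi, A.~Schied, and A.~Slynko. Order book resilience, price manipulation, and the positive portfolio problem. \emph{SIAM J. Financial Math.}, 3(1):511--533, 2012.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BGPW} J.-P. Bouchaud, Y.~Gefen, M.~Potters, and M.~Wyart. Fluctuations and response in financial markets: the subtle nature of `random' price changes. \emph{Quant. Finance}, 4(2):176--190, 2004.

\bibitem{CN} Ph.~Cl\'ement and J.~A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. \emph{SIAM J. Math. Anal.}, 12(4):514--535, 1981.

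\bibitem{Fer} X.~Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. In \emph{Lecture Notes in Math.} 480, pages 1--96. Springer, 1975.

\bibitem{FS} R.~L. Frank and R.~Seiringer. Non-linear ground state representations and sharp Hardy inequalities. \emph{J. Funct. Anal.}, 255(12):3407--3430, 2008.

\bibitem{FSU1} A.~Fruth, T.~Sch\"oneborn, and M.~Urusov. Optimal trade execution and price manipulation in order books with time-varying liquidity. \emph{Math. Finance}, 24(4):651--695, 2014.

\bibitem{FSU2} A.~Fruth, T.~Sch\"oneborn, and M.~Urusov. Optimal trade execution in order books with stochastic liquidity. \emph{Math. Finance}, 29(2):507--541, 2019.

\bibitem{Gat} J.~Gatheral. No-dynamic-arbitrage and market impact. \emph{Quant. Finance}, 10(7):749--759, 2010.

\bibitem{GSS} J.~Gatheral, A.~Schied, and A.~Slynko. Transient linear price impact and Fredholm integral equations. \emph{Math. Finance}, 22(3):445--474, 2012.

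\bibitem{HSz} H.~Helson and G.~Szeg\H{o}. A problem in prediction theory. \emph{Ann. Mat. Pura Appl.}, 51:107--138, 1960.

\bibitem{HMMW} N.~Hey, I.~Mastromatteo, J.~Muhle-Karbe, and K.~Webster. Trading with concave price impact and impact decay---theory and evidence. \emph{Oper. Res.}, 2025. doi:10.1287/opre.2023.0620.

\bibitem{HS} G.~Huberman and W.~Stanzl. Price manipulation and quasi-arbitrage. \emph{Econometrica}, 72(4):1247--1275, 2004.

\bibitem{Lee} M.~Lee. Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory. Preprint, arXiv:2609.02447, 2026.

\bibitem{MV} V.~G. Maz'ya and I.~E. Verbitsky. The Schr\"odinger operator on the energy space: boundedness and compactness criteria. \emph{Acta Math.}, 188(2):263--302, 2002.

\bibitem{MORS} J.~Muhle-Karbe, Y.~Ouazzani Chahdi, M.~Rosenbaum, and G.~Szymanski. A unified theory of order flow, market impact, and volatility. Preprint, arXiv:2601.23172, 2026.

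\bibitem{MWW} J.~Muhle-Karbe, Z.~Wang, and K.~Webster. Stochastic liquidity as a proxy for nonlinear price impact. \emph{Oper. Res.}, 72(2):444--458, 2024.

\bibitem{OW} A.~A. Obizhaeva and J.~Wang. Optimal trading strategy and supply/demand dynamics. \emph{J. Financial Markets}, 16:1--32, 2013.

\bibitem{SKM} S.~G. Samko, A.~A. Kilbas, and O.~I. Marichev. \emph{Fractional Integrals and Derivatives}. Gordon and Breach, 1993.

\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, second edition, 2012.

\bibitem{YU} V.~Yinjun-Wang and M.~Udell. Convex modeling of price cross-impact over time. Preprint, arXiv:2609.04712, 2026.

\bibitem{Zac} R.~Zacher. Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients. \emph{J. Math. Anal. Appl.}, 348(1):137--149, 2008.

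\end{thebibliography}
\end{document}
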